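\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newtheorem{assumption}[theo]{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cA{\mathcal{A}}
\def\cT{\mathcal{T}}
\def\lan{\langle}
\def\ran{\rangle}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\begin{document}

\title{Online identification of diffusion coefficients by a model reference adaptive system: convergence with loss of one derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Model reference adaptive systems estimate the coefficients of an evolution equation while its state is being measured. With time-dependent data, norm convergence is known under persistence of excitation or under a coercivity condition. Neither theory covers the standard system for a diffusion coefficient. We consider fully observed models that are affine in the (possibly transformed) parameter and obey a commutator bound, and show that excitation can be weakened by exactly one derivative. A uniform conditional stability estimate with H\"older exponent $1/2$ implies convergence, at an algebraic rate for regular initial errors, and in this class no smaller exponent implies convergence.

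We apply this to the diffusion problem with homogeneous Dirichlet data on a convex or $C^{1,1}$ domain of any dimension. For every state that stays bounded in $W^{2,\infty}$, with time derivative bounded in $H^{-1}$, the $L^1$ error weighted by the squared gradient of the state tends to zero in time mean. The $L^2$ error tends to zero under a nondegeneracy condition that can be checked on the data. For stationary random states in the plane that are bounded in $C^{2,\alpha}$, it tends to zero almost surely wherever the data determine the coefficient.\\

\section{Introduction}\label{sec:intro}

A process that is controlled on the basis of a partial differential equation (PDE) usually cannot be interrupted for calibration. Its unknown coefficients then have to be estimated online, by an update that uses each measurement as it arrives.

A model reference adaptive system (MRAS) runs a copy of the state equation next to the process and feeds the mismatch of the two states into an evolution equation for the parameter. For finitely many parameters, see \cite{IS}. For PDEs, the approach goes back to Alt, Hoffmann and Sprekels \cite{AHS}, who considered steady data, and to Baumeister, Scondo, Demetriou and Rosen \cite{BSDR}. Norm convergence of the parameter is proved in \cite{BSDR}, and for related schemes in \cite{BK,Kug}, under persistence of excitation. This condition amounts to Lipschitz stability of the inverse problem on every time window; a partial form of it gives weak convergence \cite{BSDR}. Kaltenbacher and Nguyen \cite{KN} introduced a system that relies on a coercivity condition instead and admits nonlinear dependence on the parameter.

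These results leave out the basic example of the subject, the coefficient $a^*$ in
\begin{equation}\label{darcy}
D_tz-\nabla\cdot(a^*\nabla z)=g\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega .
\end{equation}
With $L^2(\Omega)$ as parameter space, the adaptive system for \eqref{darcy} is
\begin{equation}\label{darcy-mras}
D_ta=\nabla z\cdot\nabla(u-z),\qquad D_tu-\nabla\cdot(a\nabla z)-\Delta(u-z)=g,\qquad u|_{\partial\Omega}=0 .
\end{equation}
In \cite[Section 3.2]{KN}, coercivity is obtained by adding a term $u\Delta a$ to the model. Kaltenbach, Aarset and Nguyen implemented \eqref{darcy-mras} without this term and observed convergence numerically \cite[Remark 2]{KAN}; see also \cite{AKN}. Persistence of excitation is not available either: in dimension $d\ge2$ it fails for \emph{every} state that is bounded in $W^{2,\infty}$ (Remark \ref{rem:noPE}).

We prove convergence of \eqref{darcy-mras} as it stands. Let $\Omega$ be convex or of class $C^{1,1}$, and let $z$ be bounded in $W^{2,\infty}$ and $D_tz$ in $H^{-1}$. Theorem \ref{th:darcy} states the following for every initial guess.
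\begin{itemize}
\item With no excitation assumption, $\int_\Omega|a(t)-a^*|\,|\nabla z(t)|^2\,dx$ tends to zero in time mean.
\item If $\Omega$ is of class $C^{1,1}$, $a^*$ is positive and Lipschitz, and $g$ has a uniformly positive moving average, then $a(t)\to a^*$ in $L^2$. The rate is algebraic for initial errors in $H^1$.
\item If $d\le2$ and $z$ is a stationary process bounded in $C^{2,\alpha}$, then almost surely $a(t)\to a^*$ in $L^2$ on the whole set where $\nabla z$ does not vanish for all times.
\end{itemize}
The first two statements hold in every dimension and for arbitrary time dependence. They follow from an abstract result, Theorem \ref{th:main}, which allows the excitation estimate to lose one derivative. In the abstract setting this loss is the largest possible (Proposition \ref{prop:sharp}).

The difficulty is the following. A weak observability estimate yields decay provided that a stronger norm of the solution stays bounded \cite{AT,Rus}. For autonomous systems such a bound comes for free, because the generator commutes with the semigroup. With time-dependent data this argument is lost, and the error can drift to higher and higher frequencies while being hardly damped; see \cite{HST} for weak and strong stability under intermittent damping. We show that in an MRAS one derivative of the error grows at most like $\sqrt t$. An estimate that loses one derivative then still forces damping at the rate $1/t$, which is not integrable. A similar balance appears in Jones' convergence proof for projection pursuit \cite{Jon}. The estimates that we use for \eqref{darcy} adapt arguments for the steady problem due to Richter \cite{Ric}, Alessandrini \cite{Ale} and Bonito et al.\ \cite{BCDPW}.

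We assume full observations throughout. The regularity required of $z$ in general excludes discontinuous true coefficients, such as those in the experiments of \cite{AKN,KAN}.

The rest of this section introduces the model and the adaptive system. Section \ref{sec:error} contains the convergence analysis for exact and noisy data. Section \ref{sec:ex} treats \eqref{darcy} and two models that are nonlinear in the parameter. The proof for stationary data is given in the Appendix.

\subsection{The underlying state system}

We wish to recover the time-independent parameter $q^*$ from the state $z$ of
\begin{equation}\label{model}
D_tz+f(q^*,z)=g,\qquad f(q,z)=f_0(z)+\cA(z)\Psi(q).
\end{equation}
The maps $f_0$, $\cA$ and $\Psi$ may be nonlinear, and $f_0$, $\cA$ may depend explicitly on time. We estimate $\theta^*:=\Psi(q^*)$ and write $A(t):=\cA(z(t))$ for the regressor, a linear operator that is known from the data.

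All spaces are real separable Hilbert spaces, with dense and continuous embeddings
\[
U\hookrightarrow H\hookrightarrow U^*\quad\text{(state)},\qquad Q\hookrightarrow X\quad\text{(parameter)}.
\]
The first chain is a Gelfand triple, and $\theta^*\in X$. In the examples, $U=H_0^1(\Omega)$, $H=L^2(\Omega)$, $Q=H^1(\Omega)^m$ and $X=L^2(\Omega)^m$.

\subsubsection*{Notation}
\begin{itemize}[label=]
\item $\cC:U\to U^*$ is the Riesz map, so that $\lan\cC v,v\ran=\|v\|_U^2$.
\item $V:=\{v\in U:\cC v\in H\}$ carries the norm $\|\cC v\|_H$.
\item For $y=(e,r)$ we set $\|y\|^2:=\|e\|_X^2+\|r\|_H^2$ and $\|y\|_1^2:=\|e\|_Q^2+\|r\|_U^2$.
\item $C$ denotes constants that do not depend on time.
\end{itemize}

\subsection{The adaptive system}

We study the system of \cite{BSDR}, which is the case $\sigma=0$ of the one in \cite{KN}:
\begin{equation}\label{mras}
\begin{aligned}
&D_t\theta-A(t)^*(u-z)=0,\\
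&D_tu+f_0(z)+A(t)\theta+\cC(u-z)=g,\\
&(\theta,u)(0)=(\theta_0,u_0)\in X\times H .
\end{aligned}
\end{equation}
It does not involve a time derivative of the data.

\begin{assumption}\label{ass}
There is a constant $K$ such that the following holds for a.e.\ $t>0$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $A(t):X\to U^*$ has norm at most $K$, and $t\mapsto A(t)$ is strongly measurable.
\item\label{A2} $A(t):Q\to H$ and $A(t)^*:V\to Q$ have norm at most $K$, and for all $p\in Q$, $v\in V$,
\[
\big|(A(t)^*v,p)_Q-(A(t)p,\cC v)_H\big|\le K\big(\|p\|_Q\|v\|_U+\|p\|_X\|\cC v\|_H\big).
\]
\end{enumerate}
\end{assumption}

To measure excitation, we fix a window length $L>0$ and define
\begin{align}
|p|_t&:=\sup\Big\{\Big\|\int_0^L\eta(s)A(t+s)p\,ds\Big\|_{U^*}:\ \eta\in H_0^1(0,L),\ \|\eta'\|_{L^2}\le1\Big\},\label{seminorm}\\
\gamma(t)&:=\inf_{p\in Q\setminus\{0\}}\frac{|p|_t\,\|p\|_Q}{\|p\|_X^2}.\label{gamma}
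\end{align}
Since $|p|_t$ is continuous in $t$, the function $\gamma$ is upper semicontinuous.

\subsection*{Discussion of assumptions}

\begin{remark}
Condition \ref{A2} is a commutator bound. The cancellation between $A$ and $A^*$, on which the design of \eqref{mras} rests, is required to survive one differentiation up to terms of lower order. No excitation and no time regularity is contained in Assumption \ref{ass}.
\end{remark}

\begin{remark}
Persistence of excitation \cite{BSDR} asks for $\mu>0$ such that, for all $t$ and $p$, one has $\|\int_{t_1}^{t_2}A(s)p\,ds\|_{U^*}\ge\mu\|p\|_X$ with suitable $t_1,t_2\in[t,t+L]$. Approximating the indicator of $[t_1,t_2]$ by a trapezoid, we obtain $\|p\|_X\le C|p|_t$. The condition $\inf\gamma>0$ only asks for
\[
\|p\|_X\le C\,|p|_t^{1/2}\,\|p\|_Q^{1/2},
\]
which is compatible with ill-posedness and even with compact regressors.
\end{remark}

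\begin{remark}
Definition \eqref{gamma} is prompted by \cite[Remark 1.6]{KN}, where coercivity is seen to imply excitation in weaker norms. Indeed, if $X=H$, $Q\hookrightarrow U$ and $\lan A(t)p,p\ran\ge c\|p\|_H^2$, then any nonzero $\eta\ge0$ in \eqref{seminorm} gives $\inf\gamma>0$.
\end{remark}

\section{Convergence analysis of the error system}\label{sec:error}

The error $y=(e,r):=(\theta-\theta^*,u-z)$ solves
\begin{equation}\label{err}
D_te-A^*r=F,\qquad D_tr+\cC r+Ae=G
\end{equation}
with $F=0$ and $G=0$. Nonzero right-hand sides will occur only in perturbation arguments. We write $\Phi(t,s)$ for the solution operator of the homogeneous system, and we call a solution \emph{regular} if its initial value lies in $Q\times U$. Assumption \ref{ass} is in force in this section. Existence, and the regularity needed for testing, are established in Section \ref{sec:solve}.

We use the following form of Gronwall's inequality. If $w\ge0$ is continuous, $c\ge0$, $h\ge0$ is integrable, and $w(t)^2\le c^2+2\int_s^thw$ on $[s,T]$, then
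\begin{equation}\label{gronwall}
w(T)\le c+\int_s^Th .
\end{equation}

\subsection{Convergence of $(e,r)$}

Testing \eqref{err} with $(e,r)$ shows that $E(t):=\|y(t)\|^2$ satisfies $E'=-2\|r\|_U^2$. Hence $\Phi(t,s)$ is a contraction, and the loss per window satisfies
\begin{equation}\label{loss}
\ell(t):=\int_t^{t+L}\|r\|_U^2\,ds=\frac{E(t)-E(t+L)}2,\qquad \int_0^\infty\ell(t)\,dt\le\frac L2E(0).
\end{equation}
Our first estimate limits the speed at which the error can move to high frequencies.

\begin{lemma}\label{lem:growth}
Every regular solution satisfies
\[
\|y(t)\|_1\le\|y(s)\|_1+2K\sqrt{t-s}\,\|y(s)\|\qquad\text{for }0\le s\le t .
\]
\end{lemma}

\begin{proof}
We test the first equation with $e$ in $Q$ and the second with $\cC r$ in $H$. This gives
\begin{equation}\label{energy1}
\frac12\frac d{dt}\|y\|_1^2+\|\cC r\|_H^2=(A^*r,e)_Q-(Ae,\cC r)_H .
\end{equation}
By \ref{A2} and Young's inequality, at times later than $s$,
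\[
\frac d{dt}\|y\|_1^2\le2K\|r\|_U\|y\|_1+\frac{K^2}2\|y(s)\|^2 .
\]
Now apply \eqref{gronwall} and use $\int_s^t\|r\|_U\le\sqrt{(t-s)/2}\,\|y(s)\|$.
\end{proof}

The second estimate relates the loss to the parameter error.

\begin{lemma}\label{lem:window}
There is a constant $C$ such that every solution satisfies
\begin{equation}\label{window}
|e(t)|_t^2\le C\ell(t),\qquad E(t+L)\le2\|e(t)\|_X^2+C\ell(t).
\end{equation}
\end{lemma}

\begin{proof}
The first equation of \eqref{err} gives $\|e(t+s)-e(t)\|_X\le K\sqrt{L\ell(t)}$ for $0\le s\le L$. For $\eta\in H_0^1(0,L)$, the second equation gives
\begin{align*}
\int_0^L\eta(s)A(t+s)e(t)\,ds={}&\int_0^L\big(\eta'(s)r(t+s)-\eta(s)\cC r(t+s)\big)\,ds\\
&-\int_0^L\eta(s)A(t+s)\big(e(t+s)-e(t)\big)\,ds .
\end{align*}
Both terms are bounded in $U^*$ by $C\|\eta'\|_{L^2}\sqrt{\ell(t)}$. The second claim follows from $E(t+L)\le L^{-1}\int_t^{t+L}E$, the bound on $e(t+s)-e(t)$, and $\|r\|_H\le C\|r\|_U$.
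\end{proof}

Together, the two lemmas yield the main abstract result.

\begin{theo}\label{th:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item Every regular solution satisfies
\begin{equation}\label{hardy}
\int_0^\infty\big(|e(t)|_t\,\|e(t)\|_Q\big)^2\,\frac{dt}{1+t}\le C\,\|y(0)\|^2\,\|y(0)\|_1^2 .
\end{equation}
\item If $\int_0^\infty\gamma(t)^2(1+t)^{-1}dt=\infty$, then for all initial values $\theta(t)\to\theta^*$ in $X$ and $u(t)-z(t)\to0$ in $H$.
\item If $\inf_{t\ge0}\gamma(t)>0$, then there are $\beta\in(0,1/2]$ and $C$ such that
\begin{equation}\label{rate}
\|\Phi(t,s)y_0\|\le C(1+t-s)^{-\beta}\|y_0\|_1\qquad\text{for all }t\ge s\ge0,\ y_0\in Q\times U .
\end{equation}
They depend only on $K$, $L$, $\inf\gamma$ and the embedding constants.
\end{enumerate}
\end{theo}

\begin{proof}
(i) By Lemmas \ref{lem:growth} and \ref{lem:window}, the integrand, including the factor $(1+t)^{-1}$, is at most $C\ell(t)\|y(0)\|_1^2$. Now use \eqref{loss}.

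(ii) Since $\Phi(t,0)$ is a contraction and $Q\times U$ is dense, it suffices to consider regular solutions. Suppose that $E(t)\downarrow E_\infty>0$. As $\ell(t)\to0$, the second estimate in \eqref{window} gives $\|e(t)\|_X^2\ge E_\infty/4$ for large $t$. Then $|e(t)|_t\|e(t)\|_Q\ge\gamma(t)E_\infty/4$, which contradicts \eqref{hardy}.

(iii) The hypotheses are preserved under time shifts, so let $s=0$. By \eqref{gamma} and \eqref{window}, we have $\|e(t)\|_X^4\le C\ell(t)\|y(t)\|_1^2$. Also $\ell(t)\le E(t)/2\le C\|y(t)\|_1^2$. Squaring the second estimate in \eqref{window} therefore gives
\begin{equation}\label{step}
E(t+L)^2\le C_0\,\|y(t)\|_1^2\,\big(E(t)-E(t+L)\big).
\end{equation}
Suppose that for some time $\tau$, some $\alpha>0$ and some integer $N\ge1$,
\begin{equation}\label{induction}
\|y(\tau)\|\le\alpha,\qquad\|y(\tau)\|_1\le N\alpha .
\end{equation}
Set $\tau':=\tau+LN^2$ and $B:=1+2K\sqrt L$. Lemma \ref{lem:growth} gives $\|y\|_1\le BN\alpha$ on $[\tau,\tau']$. We sum \eqref{step} over $t=\tau+jL$ with $0\le j<N^2$. Since $E$ is nonincreasing,
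\[
N^2E(\tau')^2\le C_0B^2N^2\alpha^2\big(\alpha^2-E(\tau')\big).
\]
The factor $N^2$ cancels. Hence $E(\tau')\le\kappa^2\alpha^2$, where $\kappa\in(0,1)$ solves $\kappa^4=C_0B^2(1-\kappa^2)$.

Fix an integer $M\ge\max\{2,B/\kappa\}$. We have shown that \eqref{induction} for $(\tau,\alpha,N)$ implies \eqref{induction} for $(\tau+LN^2,\kappa\alpha,MN)$. It holds for $(0,\alpha_0,1)$ with $\alpha_0=\max\{\|y_0\|,\|y_0\|_1\}\le C\|y_0\|_1$. By induction, $\|y(t)\|\le\kappa^k\alpha_0$ whenever $t\ge LM^{2k}$. This is \eqref{rate} with $\beta=\log(1/\kappa)/(2\log M)$.
\end{proof}

\subsection{Sharpness of the exponent}

The cancellation of $N^2$ in the last proof marks a true threshold. The following example rotates the error slowly through an orthonormal sequence, a device also used for divergent products of projections \cite{KP}.

\begin{proposition}\label{prop:sharp}
For every $\nu>1$ there are spaces and a regressor that satisfy Assumption \ref{ass} and
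\begin{equation}\label{lossnu}
\|p\|_X\le C\,|p|_t^{1/(1+\nu)}\,\|p\|_Q^{\nu/(1+\nu)}\qquad\text{for all }t\ge0,\ p\in Q,
\end{equation}
but for which some regular solution has $e(t)\not\to0$.
\end{proposition}

\begin{proof}
Let $X$ have the orthonormal basis $(b_k)_{k\ge k_0}$, with $k_0\ge1$ chosen below. Put $\Lambda b_k=2^kb_k$, $\|p\|_Q=\|\Lambda p\|_X$ and $U=H=X\times\R$, so that $\cC$ is the identity. Let $T_{k_0}=0$ and $T_{k+1}=T_k+k^24^k$. Choose a smooth function $\vartheta_0$ on $[0,1]$ that equals $0$ near $0$ and $\pi/2$ near $1$. On $[T_k,T_{k+1})$ we set $\vartheta(t)=\vartheta_0\big((t-T_k)/(k^24^k)\big)$ and
\begin{gather*}
\xi=\cos\vartheta\,b_k+\sin\vartheta\,b_{k+1},\qquad\xi^\perp=-\sin\vartheta\,b_k+\cos\vartheta\,b_{k+1},\\
A(t)p=\big(\Lambda^{-\nu}p,\ 2^{-k}(p,\xi^\perp)_X\big),\qquad h=(0,\,2^k\vartheta').
\end{gather*}
The operators $A(t)^*:H\to Q$ are uniformly bounded, which implies Assumption \ref{ass}. Moreover, $|p|_t\ge c\|\Lambda^{-\nu}p\|_X$, so \eqref{lossnu} follows from H\"older's inequality.

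The functions $\xi$ and $h$ are smooth on $[0,\infty)$, and $\xi'=A^*h$. Every solution therefore satisfies
\[
\frac d{dt}\big[(e,\xi)_X+(r,h)_H\big]=(r,\,A\xi+h'-h)_H .
\]
Since $A\xi=(\Lambda^{-\nu}\xi,0)$, we have
\[
\int_0^\infty\|A\xi+h'-h\|_H^2\,dt\le C\sum_{k\ge k_0}\big(k^24^{(1-\nu)k}+k^{-2}\big)\le\frac12
\]
for large $k_0$. The solution with $y(0)=(b_{k_0},0)$ has $\int_0^\infty\|r\|_H^2\le1/2$, so the bracket stays at least $1/2$. As $h(T_k)=0$, we conclude that $\|e(T_k)\|_X\ge1/2$ for all $k$.
\end{proof}

\subsection{Case of noisy data}

Let $z^\delta$ be noisy data, smoothed in space if necessary, and put $A^\delta:=\cA(z^\delta)$. We assume that the following quantities are measurable in time and satisfy, for a.e.\ $t$,
\begin{equation}\label{noise}
\|z^\delta-z\|_U+\|A^\delta-A\|_{X\to U^*}+\|f_0(z^\delta)-f_0(z)\|_{U^*}\le\delta\le1 .
\end{equation}
The noise need not decay or be differentiable in time. We allow for the customary leakage term \cite{IS}, with $\eps\in[0,1]$:
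\begin{align*}
&D_t\theta-(A^\delta)^*(u-z^\delta)+\eps(\theta-\theta_0)=0,\\
&D_tu+f_0(z^\delta)+A^\delta\theta+(\cC+\eps)(u-z^\delta)=g .
\end{align*}
The initial values are as in \eqref{mras}, and $y^{\delta,\eps}:=(\theta-\theta^*,u-z)$ denotes the error.

\begin{proposition}\label{prop:noise}
Let Assumption \ref{ass} and \eqref{noise} hold. The following estimates hold for all $t\ge0$, with $C$ independent of $\delta$ and $\eps$.
\begin{enumerate}[label=(\roman*)]
\item $\|y^{\delta,0}(t)-y^{0,0}(t)\|\le C\delta(1+t)$. Thus, whenever $y^{0,0}(t)\to0$, stopping times with $T(\delta)\to\infty$ and $\delta T(\delta)\to0$ give $y^{\delta,0}(T(\delta))\to0$ as $\delta\to0$.
\item If $\inf\gamma>0$, the initial error lies in $Q\times U$, and $\eps=\delta^{1/(1+\beta)}>0$, then
\[
\|y^{\delta,\eps}(t)\|\le C\big((1+t)^{-\beta}+\delta^{\beta/(1+\beta)}\big).
\]
\end{enumerate}
\end{proposition}

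\begin{proof}
Write $y=(e,r):=y^{0,\eps}$. Testing gives $E'+\eps E+2\|r\|_U^2\le\eps\|e(0)\|_X^2$, hence
\begin{equation}\label{leak}
\|y(t)\|^2+2\int_0^t\exp(-\eps(t-s))\|r(s)\|_U^2\,ds\le\|y(0)\|^2 .
\end{equation}
The difference $w:=y^{\delta,\eps}-y$ vanishes initially. It solves \eqref{err} with $A^\delta$ in place of $A$, with $D_t+\eps$ in place of $D_t$, and with
\begin{align*}
F&=(A^\delta-A)^*r+(A^\delta)^*(z-z^\delta),\\
G&=(A-A^\delta)(\theta^*+e)+(\cC+\eps)(z^\delta-z)+f_0(z)-f_0(z^\delta).
\end{align*}
Thus $\|F\|_X\le C\delta(1+\|r\|_U)$ and $\|G\|_{U^*}\le C\delta$. For $\eps=0$, claim (i) follows from \eqref{leak} and estimate \eqref{iss} below.

For $\eps>0$, testing gives
\[
\frac d{dt}\|w\|^2+\eps\|w\|^2\le\eps^{-1}\|F\|_X^2+\|G\|_{U^*}^2,
\]
so that $\|w(t)\|\le C\delta/\eps$ by \eqref{leak}. Finally,
\[
y(t)=\exp(-\eps t)\Phi(t,0)y(0)+\int_0^t\eps\exp(-\eps(t-s))\,\Phi(t,s)(e(0),0)\,ds,
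\]
and \eqref{rate} yields $\|y(t)\|\le C((1+t)^{-\beta}+\eps^\beta)$. The choice of $\eps$ gives (ii).
\end{proof}

\subsection{Unique solvability of the adaptive system}\label{sec:solve}

Let $F\in L^1_{\rm loc}(X)$, $G\in L^2_{\rm loc}(U^*)$ and $y(s)\in X\times H$. For given $e\in C([s,s+\tau];X)$, the second equation in \eqref{err} has a unique solution $r\in L^2(U)\cap H^1(U^*)$. The map $e\mapsto r\in L^2(U)$ has Lipschitz constant $K\sqrt\tau$. Hence $e\mapsto e(s)+\int_s^\cdot(A^*r+F)$ has Lipschitz constant $K^2\tau$. Banach's fixed point theorem on successive short intervals gives a unique global solution. Testing with $(e,r)$ and applying \eqref{gronwall}, we find
\begin{equation}\label{iss}
\|y(t)\|\le\|y(s)\|+\|F\|_{L^1(s,t;X)}+\|G\|_{L^2(s,t;U^*)} .
\end{equation}
Leakage terms are removed by multiplying the unknown by $\exp(\eps t)$.

For regular solutions we repeat the argument with $(Q,V,U,H)$ in place of $(X,U,H,U^*)$, using the operator bounds in \ref{A2}. This gives $e\in H^1_{\rm loc}(Q)$ and $r\in L^2_{\rm loc}(V)\cap H^1_{\rm loc}(H)$, which justifies \eqref{energy1}.

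\section{Examples}\label{sec:ex}

Let $\Omega\subset\R^d$ be a bounded domain that is convex or of class $C^{1,1}$. We take
\[
U=H_0^1(\Omega),\quad H=L^2(\Omega),\quad\cC=-\Delta,\quad X=L^2(\Omega)^m,\quad Q=H^1(\Omega)^m .
\]
Then $V=H^2(\Omega)\cap H_0^1(\Omega)$ by \cite{Gri}. For $h>0$ let $\chi_h:=\min\{1,\dist(\cdot,\partial\Omega)/h\}$. On Lipschitz domains one has the boundary layer estimate $\int_{\{\chi_h<1\}}|w|\le Ch\|w\|_{W^{1,1}}$. For $w=p^2$ it gives
\begin{equation}\label{strip}
\int_{\{\chi_h<1\}}p^2\,dx\le C_\Omega\,h\,\|p\|_{L^2}\|p\|_{H^1}.
\end{equation}

\subsection{Identification of a diffusion coefficient}

Here $m=1$ and $a^*\in L^2(\Omega)$. With
\[
A(t)p=-\nabla\cdot(p\nabla z(t)),\qquad A(t)^*v=\nabla z(t)\cdot\nabla v,
\]
system \eqref{mras} becomes \eqref{darcy-mras}. Known nonlinear terms in $z$, as in the Fisher--KPP example of \cite{KAN}, can be absorbed into $g$. We assume
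\begin{equation}\label{D}
z\in L^\infty\big(0,\infty;W^{2,\infty}(\Omega)\cap H_0^1(\Omega)\big),\qquad D_tz\in L^\infty\big(0,\infty;H^{-1}(\Omega)\big).
\end{equation}
By Schauder theory this holds, for instance, if $\partial\Omega$ is smooth, $a^*$ is smooth and positive on $\overline\Omega$, $g$ is bounded and uniformly H\"older continuous, and $z(0)$ is smooth and compatible. For $\eta\in H_0^1(0,L)$ we write
\[
z_\eta(t):=\int_0^L\eta(s)z(t+s)\,ds .
\]

\begin{theo}\label{th:darcy}
Let $z$ satisfy \eqref{darcy} and \eqref{D}, and let $(a,u)$ solve \eqref{darcy-mras} with any initial values $a_0,u_0\in L^2(\Omega)$.
\begin{enumerate}[label=(\alph*)]
\item One has
\[
\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_\Omega|a-a^*|\,|\nabla z|^2\,dx\,dt=0 .
\]
In particular, the running mean $\int_0^Ta|\nabla z|^2dt\big/\int_0^T|\nabla z|^2dt$ converges to $a^*$ in measure on the set where $\liminf_{T\to\infty}T^{-1}\int_0^T|\nabla z|^2dt>0$.

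\item Suppose that for some $L$, $\eta$, some $c>0$ and all $t$ in a measurable set $\cT$,
\begin{equation}\label{nondeg}
\max\big\{|\nabla z_\eta(t)|,\ -z_\eta(t)\Delta z_\eta(t)\big\}\ge c\quad\text{a.e.\ in }\Omega .
\end{equation}
If $\int_\cT(1+t)^{-1}dt=\infty$, then $a(t)\to a^*$ and $u(t)-z(t)\to0$ in $L^2(\Omega)$. If $\cT=[0,\infty)$, there is $\beta>0$ such that, for initial errors in $H^1\times H_0^1$,
\[
\|a(t)-a^*\|_{L^2}\le C(1+t)^{-\beta}\big(\|a_0-a^*\|_{H^1}+\|u_0-z(0)\|_{H_0^1}\big).
\]

\item Condition \eqref{nondeg} holds with $\cT=[0,\infty)$ if $\Omega$ is of class $C^{1,1}$, $a^*$ is Lipschitz and positive on $\overline\Omega$, and there are $L_0,g_0>0$ with $L_0^{-1}\int_t^{t+L_0}g\,ds\ge g_0$ in $\Omega$ for all $t\ge0$.

\item Let $d\le2$, and let $z$ be a strictly stationary stochastic process whose paths satisfy \eqref{D} and are bounded in $C^{2,\alpha}(\overline\Omega)$ for some $\alpha>0$. Put $\Omega_+:=\{x:\int_0^\infty|\nabla z(t,x)|^2dt>0\}$. Then almost surely, for all initial values,
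\[
a(t)\to a^*\mathbf 1_{\Omega_+}+a_0\mathbf 1_{\Omega\setminus\Omega_+}\quad\text{and}\quad u(t)-z(t)\to0\quad\text{in }L^2(\Omega).
\]
\end{enumerate}
\end{theo}

The values of $a^*$ outside $\Omega_+$ do not enter \eqref{darcy}, so (d) recovers everything that the data determine. The proof needs two lemmas. The first verifies the commutator bound, and it uses the boundary condition.

\begin{lemma}\label{lem:rellich}
For $p\in H^1(\Omega)$ and $v\in V$,
\begin{equation}\label{rellich}
\begin{aligned}
(A^*v,p)_{H^1}-(Ap,\cC v)_{L^2}={}&\int_\Omega\Big(p\nabla z\cdot\nabla v+(2D^2z\,\nabla v-\Delta z\,\nabla v)\cdot\nabla p\Big)dx\\
&-\int_\Omega p\,\Delta z\,\Delta v\,dx .
\end{aligned}
\end{equation}
Consequently, \eqref{D} implies Assumption \ref{ass}.
\end{lemma}

\begin{proof}
Let $T_{ij}:=\partial_iz\,\partial_jv-\partial_jz\,\partial_iv$. Both $\nabla z$ and $\nabla v$ are normal on $\partial\Omega$, so $T_{ij}\in H_0^1(\Omega)$. Since $T$ is antisymmetric, approximation by test functions gives $\sum_{i,j}\int_\Omega\partial_iT_{ij}\,\partial_jp\,dx=0$. By the product rule,
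\[
\partial_j(\nabla z\cdot\nabla v)=\sum_i\partial_iT_{ij}+2(D^2z\,\nabla v)_j-\Delta z\,\partial_jv+\Delta v\,\partial_jz .
\]
We multiply by $\partial_jp$, sum over $j$ and integrate. Adding $(A^*v,p)_{L^2}$ and subtracting
\[
(Ap,\cC v)_{L^2}=\int_\Omega(\nabla z\cdot\nabla p+p\Delta z)\Delta v\,dx
\]
gives \eqref{rellich}. The operator bounds in \ref{A1} and \ref{A2} are immediate from \eqref{D}.
\end{proof}

The second lemma is a form of the truncation argument in \cite{Ale}.

\begin{lemma}\label{lem:L1}
Let $0\le\omega\in L^\infty(\Omega)$, and let $b$ be a Lipschitz vector field that vanishes on $\partial\Omega$. Suppose that $p\in H^1(\Omega)$ and $R\ge0$ satisfy
\[
\int_\Omega p\,(\omega S+b\cdot\nabla S)\,dx\le R\|S\|_{H^1}\qquad\text{for all }S\in H^1(\Omega).
\]
Then
\[
\Big(\int_\Omega|p|\,\omega\,dx\Big)^2\le4\big(\|\omega\|_{L^1}+\|\nabla\cdot b\|_{L^1}\big)\,R\,\|p\|_{H^1}.
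\]
\end{lemma}

\begin{proof}
For $h>0$ take $S=\max\{-1,\min\{1,p/h\}\}$. Then $pS\ge|p|-h$ and $\|S\|_{H^1}\le\|p\|_{H^1}/h$. Moreover, $p\nabla S=\nabla\Theta$ with $\Theta=\min\{p^2,h^2\}/(2h)\in[0,h/2]$. Integration by parts gives
\[
\int_\Omega|p|\,\omega\,dx\le h\big(\|\omega\|_{L^1}+\|\nabla\cdot b\|_{L^1}\big)+R\|p\|_{H^1}/h .
\]
It remains to take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:darcy} (a)--(c)]
Since $A$ is linear in $z$, definition \eqref{seminorm} gives, with $\zeta:=z_\eta(t)$,
\begin{equation}\label{test}
\Big|\int_\Omega p\,\nabla\zeta\cdot\nabla v\,dx\Big|\le\|\eta'\|_{L^2}\,|p|_t\,\|v\|_U\qquad\text{for all }v\in U .
\end{equation}

(a) Put $I(t):=\int_\Omega|e(t)|\,|\nabla z(t)|^2dx$. As $\Phi(t,0)$ is a contraction, $I(t)$ is Lipschitz continuous in $y(0)$, uniformly in $t$. We may therefore assume that the solution is regular.

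Let $\eta\ge0$ have integral one. We insert $v=\zeta S$ into \eqref{test} and apply Lemma \ref{lem:L1} with $\omega=|\nabla\zeta|^2$ and $b=\zeta\nabla\zeta$. This yields
\[
I_\eta(t)^2\le C_\eta\,|e(t)|_t\,\|e(t)\|_Q,\qquad\text{where }I_\eta(t):=\int_\Omega|e(t)|\,|\nabla z_\eta(t)|^2dx .
\]
By \eqref{hardy}, $\int_0^\infty I_\eta^4\,(1+t)^{-1}dt<\infty$. Dominated convergence gives $T^{-1}\int_0^TI_\eta^4\to0$, and Jensen's inequality gives $T^{-1}\int_0^TI_\eta\to0$.

By \eqref{D} and interpolation, $z$ is uniformly continuous in time with values in $H_0^1$. Hence
\[
|I(t)-I_\eta(t)|\le C\|y(0)\|\,\|\nabla z(t)-\nabla z_\eta(t)\|_{L^2}
\]
is as small as we wish, uniformly in $t$, if $L$ is chosen small. This proves the first claim. For the second, the error of the running mean, multiplied by $T^{-1}\int_0^T|\nabla z|^2dt$, has $L^1$ norm at most $T^{-1}\int_0^TI$.

(b) Let $t\in\cT$, $\lambda:=c^{-2}(1+\sup_s\|\Delta z_\eta(s)\|_{L^\infty})$ and $v:=p\sinh(\lambda\zeta)\in U$. Integration by parts gives
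\[
\int_\Omega p\,\nabla\zeta\cdot\nabla v\,dx=\frac12\int_\Omega p^2\big(\lambda\cosh(\lambda\zeta)|\nabla\zeta|^2-\sinh(\lambda\zeta)\Delta\zeta\big)\,dx .
\]
The bracket is at least $1$ where $|\nabla\zeta|\ge c$, and at least $\lambda c$ where $-\zeta\Delta\zeta\ge c$. Since $\|v\|_U\le C\|p\|_Q$, estimate \eqref{test} shows that $\inf_\cT\gamma>0$. Now Theorem \ref{th:main} (ii) and (iii) apply.

(c) Let $L/2$ be a multiple of $L_0$, and let $\eta$ be the convolution of $(2/L)\mathbf 1_{(0,L/2)}$ with itself. Then $\|\eta'\|_{L^1}=4/L$, and averaging \eqref{darcy} gives
\[
-\nabla\cdot(a^*\nabla\zeta)\ge g_0-\frac4L\sup|z|\ge\frac{g_0}2
\]
for large $L$. Let $w\in H_0^1$ solve $-\nabla\cdot(a^*\nabla w)=g_0/2$. The maximum principle and Hopf's lemma give $\zeta\ge w\ge c_1\dist(\cdot,\partial\Omega)$, with $c_1>0$ independent of $t$.

In particular, $|\nabla\zeta|\ge c_1$ on $\partial\Omega$. By \eqref{D}, $|\nabla\zeta|\ge c_1/2$ in a boundary layer whose width does not depend on $t$. Outside this layer, $\zeta$ is bounded below by a positive constant, and
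\[
-a^*\Delta\zeta\ge g_0/2-\|\nabla a^*\|_{L^\infty}|\nabla\zeta| .
\]
This implies \eqref{nondeg}. Part (d) is proved in the Appendix.
\end{proof}

\begin{remark}\label{rem:noPE}
For $d\ge2$, no state satisfying \eqref{D} is persistently exciting. Let $x_0\in\partial\Omega$ have a tangent plane with unit normal $n$. Then $\nabla z(t,x_0)=\mu(t)n$ with bounded $\mu$. Choose a unit vector $\xi\perp n$ and a nonzero $\chi\in C_c^\infty(\Omega\cap B_h(x_0))$, and put $p_k=\chi\cos(k\xi\cdot x)$. Then
\[
A(t)p_k=-\mu(t)(n\cdot\nabla\chi)\cos(k\xi\cdot x)-\nabla\cdot\big(p_k(\nabla z(t)-\mu(t)n)\big).
\]
In $H^{-1}$, the first term tends to zero as $k\to\infty$ and the second is at most $Ch\|p_k\|_{L^2}$, both uniformly in $t$. Since $\|p_k\|_{L^2}^2\to\|\chi\|_{L^2}^2/2$ and $h$ is arbitrary,
\[
\inf_{\|p\|_{L^2}=1}\ \sup_{t\ge0}\|A(t)p\|_{H^{-1}}=0 .
\]
\end{remark}

\begin{remark}
Condition \eqref{nondeg} involves only the data and can be monitored during operation. For noisy data with $z^\delta-z\in H_0^1$, the bound \eqref{noise} amounts to smallness of $\|\nabla(z^\delta-z)\|_{L^\infty}$.
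\end{remark}

\subsection{Models that are nonlinear in the parameter}

We first consider a $c$ problem,
\[
D_tz-\Delta z+\sum_{i=1}^m\psi_i(q^*)\phi_i(z)=g,\qquad\theta^*=\psi(q^*)\in L^2(\Omega)^m .
\]
The Dirichlet data may be inhomogeneous; $u$ is given the same boundary values as $z$, so the error system is unchanged. The regressor is $A(t)p=\varphi(t)\cdot p$ with $\varphi:=(\phi_1(z),\dots,\phi_m(z))$. It is compact from $X$ to $U^*$ and hence never persistently exciting. The finite-dimensional excitation condition, imposed at each point, is nevertheless sufficient.

\begin{proposition}\label{prop:reaction}
Let $\varphi$ be bounded in $W^{1,\infty}(\Omega)^m$ and uniformly continuous in time with values in $L^\infty(\Omega)^m$. Suppose that, for some $c>0$,
\[
\int_t^{t+L}\varphi(s,x)\varphi(s,x)^T\,ds\ge c\,\mathrm{Id}\qquad\text{for all }t\ge0,\ x\in\Omega .
\]
Then Assumption \ref{ass} holds and $\inf\gamma>0$. In particular, $\theta(t)\to\theta^*$ in $L^2$ for all initial values, and \eqref{rate} holds. If $\psi$ has a Lipschitz left inverse $\psi^\dagger$ defined on $\R^m$, the same convergence and rate hold for $q(t):=\psi^\dagger(\theta(t))$.
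\end{proposition}

\begin{proof}
Here $A^*v=\varphi v$, and the two terms on the left of \ref{A2} are bounded separately by the two terms on the right. For $w\in H^1(\Omega)\setminus\{0\}$, estimate \eqref{strip} gives
\[
\|w\|_{L^2}^2\le\|w\|_{H^{-1}}\|\nabla(\chi_hw)\|_{L^2}+C_\Omega h\|w\|_{L^2}\|w\|_{H^1}.
\]
The choice $h=\|w\|_{L^2}/(2C_\Omega\|w\|_{H^1})$ yields $\|w\|_{L^2}^2\le C\|w\|_{H^{-1}}\|w\|_{H^1}$.

Divide $(0,L)$ into $J$ equal intervals. Let $\eta_j\ge0$ be smooth, have integral one and be supported in the $j$th interval, and put $\varphi_j:=\int_0^L\eta_j(s)\varphi(t+s)\,ds$. By uniform continuity, $(L/J)\sum_j\varphi_j\varphi_j^T\ge(c/2)\mathrm{Id}$ for some $J$ independent of $t$ and $x$. Therefore
\[
\|p\|_X^2\le C\sum_j\|\varphi_j\cdot p\|_{L^2}^2\le C\sum_j\|\varphi_j\cdot p\|_{H^{-1}}\|p\|_Q\le C|p|_t\|p\|_Q .\qedhere
\]
\end{proof}

For the reaction term $qz+\phi(z)\psi(q)$ of \cite[Section 3.1]{KN}, one takes $\theta^*=(q^*,\psi(q^*))$ and $q(t)=\theta_1(t)$. Neither monotonicity of $\psi$ nor a sign of $z$ is needed. In exchange, the state must vary in time.

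Our last example is an $a$ problem with a nonlinear potential,
\[
D_tz-\nabla\cdot(q^*\nabla z)+\psi(q^*)z=g,\qquad z|_{\partial\Omega}=0 .
\]
It is of the type considered in \cite[Section 3.2]{KN}, without the added term. We take $\theta^*=(q^*,\psi(q^*))\in L^2(\Omega)^2$ and $A(t)p=-\nabla\cdot(p_1\nabla z)+p_2z$, with no further condition on $\psi$.

\begin{proposition}
Let \eqref{D} hold, and let $z\ge c\dist(\cdot,\partial\Omega)$ for some $c>0$. Then for all initial values and every $\tau>0$,
\[
\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_\Omega|\theta_1(t)-q^*|\,\big|z(t)\nabla z(t+\tau)-z(t+\tau)\nabla z(t)\big|^2\,dx\,dt=0 .
\]
\end{proposition}

\begin{proof}
Assumption \ref{ass} was verified above for each of the two parts of $A$. Let $L=\tau+1$, and let $\eta\ge0$ be smooth, of integral one and supported in a short interval $(0,h)$. Put $\zeta_1=z_\eta(t+\tau)$ and $\zeta_2=z_\eta(t)$. The quotient $\mu=\zeta_1/\zeta_2$ is bounded, and so is $\nabla(\mu\zeta_1)=2\mu\nabla\zeta_1-\mu^2\nabla\zeta_2$, uniformly in $t$.

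For $S\in H^1(\Omega)$, we test $\cA(\zeta_1)p$ with $\zeta_1S$ and $\cA(\zeta_2)p$ with $\mu\zeta_1S$, and subtract. The terms containing $p_2$ cancel, as in Picone's identity. What remains is
\[
\int_\Omega p_1(\omega S+b\cdot\nabla S)\,dx\le C_\eta|p|_t\|S\|_{H^1},
\]
with $\omega=|\nabla\zeta_1-\mu\nabla\zeta_2|^2$ and $b=\zeta_1\nabla\zeta_1-\mu\zeta_1\nabla\zeta_2$. Lemma \ref{lem:L1} and \eqref{hardy} show that $\int_\Omega|e_1|\,\omega\,dx$ tends to zero in time mean for regular solutions. Note that $|\zeta_2\nabla\zeta_1-\zeta_1\nabla\zeta_2|^2=\zeta_2^2\omega\le C\omega$. We let $h\to0$ and pass to general initial values as in the proof of Theorem \ref{th:darcy} (a).
\end{proof}

\section{Conclusions and outlook}

Under a commutator bound, one derivative of the MRAS error grows at most like $\sqrt t$. As a result, conditional stability with exponent $1/2$ can take the place of persistence of excitation. For states satisfying \eqref{D}, this gives a convergence theory for the unmodified system \eqref{darcy-mras}: a weighted time-mean result without further conditions, and norm convergence in the situations of Theorem \ref{th:darcy} (b)--(d).

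Several questions remain open. We do not know whether Theorem \ref{th:darcy} (d) holds for $d\ge3$. The exponent $\beta$ comes from the proof and is not claimed to be optimal. The counterexample of Proposition \ref{prop:sharp} is abstract, and it would be interesting to realize it by a differential operator. For the diffusion problem, discontinuous coefficients, general boundary data and partial observations call for a substitute for Lemma \ref{lem:rellich}.

\section*{Appendix}

We prove Theorem \ref{th:darcy} (d). Up to time $T$, the error essentially occupies frequencies of order $o(\sqrt T)$. In the plane there are only $o(T)$ such modes, and stationarity bounds the expected time spent in each of them.

\subsubsection*{Step 1: Improved growth bound}

Fix a path of $z$ and a regular solution. We claim that
\begin{equation}\label{littleo}
\sup_{t\le T}\|y(t)\|_1^2=o(T)\qquad\text{as }T\to\infty .
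\end{equation}
Let $T\ge1$, $t\le T$ and $\eps\in(0,1)$. We have $\|e\|_{L^2}\le C$, and Lemma \ref{lem:growth} gives $\|e\|_{H^1}\le C\sqrt T$. Since $\Delta z$ is uniformly H\"older continuous in space, there is $\zeta=\zeta(t)$ with $|\Delta z-\zeta|\le\eps$ and $|\nabla\zeta|\le C_\eps$. For $h=\eps^2/\sqrt T$, write $e\Delta z=\chi_h\zeta e+w$. Then $\chi_h\zeta e\in U$ and, using \eqref{strip},
\[
\|\chi_h\zeta e\|_U\le C_\eps\sqrt T,\qquad\|w\|_{L^2}\le C\eps .
\]
We insert this into the last term of \eqref{rellich} and integrate by parts in its first summand. Then \eqref{energy1} yields
\[
\frac12\frac d{dt}\|y\|_1^2+\|\Delta r\|_{L^2}^2\le C_\eps\sqrt T\,\|r\|_U+C\eps\|\Delta r\|_{L^2}.
\]
Consequently,
\[
\sup_{t\le T}\|y(t)\|_1^2\le\|y(0)\|_1^2+C_\eps\sqrt T\int_0^T\|r\|_U\,dt+C\eps^2T .
\]
The integral is $o(\sqrt T)$, because $\|r\|_U\in L^2(0,\infty)$. Since $\eps$ is arbitrary, \eqref{littleo} follows.

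\subsubsection*{Step 2: Decay of pure state errors}

The function $(\pi,\rho)(s):=\Phi(T,s)^*y_T$ is the solution of
\begin{equation}\label{adjoint}
D_t\pi=A^*\rho,\qquad D_t\rho=\cC\rho-A\pi,\qquad(\pi,\rho)(T)=y_T .
\end{equation}
Indeed, time reversal turns \eqref{adjoint} into the error system for the regressor $-A(T-\cdot)$, so it is well posed. Moreover, $(e,\pi)_X+(r,\rho)_H$ is constant along solutions of the two systems. The energy identity gives $\int_0^T\|\rho\|_U^2\le\|y_T\|^2/2$.

Fix $v\in U$ and let $y(t)=(e,r)(t)=\Phi(t,0)(0,v)$. By \eqref{iss}, solutions depend continuously on the regressor on bounded time intervals, so they are random variables. Let $p\in X$ be a unit vector and take $y_T=(p,0)$. By stationarity, $(e(T-s),p)_X$ has the same law as
\[
\big(\Phi(T,s)(0,v),(p,0)\big)=(v,\rho(s))_H .
\]
Therefore
\begin{equation}\label{occupation}
\E\int_0^T(e(t),p)_X^2\,dt\le\frac12\|v\|_{U^*}^2\qquad\text{for all }T>0 .
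\end{equation}

Let $\Pi$ be the projection onto the Neumann eigenfunctions of $-\Delta$ with eigenvalue at most $\eps T$. Since $d\le2$, Weyl's bound shows that $\Pi$ has rank at most $C(1+\eps T)$. We sum \eqref{occupation} over these eigenfunctions and use $\int_0^\infty\|r\|_H^2\le C$. As $\|y(t)\|$ is nonincreasing,
\[
\E\lim_{t\to\infty}\|y(t)\|^2\le\frac1T\,\E\int_0^T\|y\|^2dt\le\frac{C(1+\eps T)}T+\E\sup_{t\le T}\|(\mathrm{Id}-\Pi)e(t)\|_X^2,
\]
where $C$ depends only on $v$ and $\Omega$. The supremum is at most $\|v\|_H^2$. It is also at most $\sup_{t\le T}\|y(t)\|_1^2/(\eps T)$, which tends to zero by \eqref{littleo}. Letting $T\to\infty$ and then $\eps\to0$, we find that $y(t)\to0$ almost surely.

We apply this to a countable set of $v$ that is dense in $H$ and use stationarity again. Thus, almost surely,
\begin{equation}\label{die}
\lim_{T\to\infty}\Phi(T,s)(0,v)=0\qquad\text{for all }v\in H\text{ and all rational }s\ge0 .
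\end{equation}

\subsubsection*{Step 3: Identification of the limit}

Fix a path for which \eqref{die} holds. The error $(e(0)\mathbf 1_{\Omega\setminus\Omega_+},0)$ is an equilibrium. By linearity, it remains to show that $y(t)\to0$ whenever $e(0)$ vanishes outside $\Omega_+$.

The nonnegative operators $\Phi(T,s)^*\Phi(T,s)$ decrease in $T$ and hence converge strongly. Thus
\[
(\pi,\rho)(s):=\lim_{T\to\infty}\Phi(T,s)^*y(T)
\]
exists for all $s\ge0$. It satisfies $(\pi,\rho)(s)=\Phi(s',s)^*(\pi,\rho)(s')$ for $s\le s'$, so it solves the differential equations in \eqref{adjoint} on $[0,\infty)$. For rational $s$ and $v\in H$, \eqref{die} gives
\[
(\rho(s),v)_H=\lim_{T\to\infty}\big(y(T),\Phi(T,s)(0,v)\big)=0 .
\]
By continuity, $\rho\equiv0$. Hence $\pi$ is constant, and $\nabla\cdot(\pi\nabla z(t))=0$ for a.e.\ $t$.

Fix such a $t$, and let $\pi_h$ be mollifications of $\pi$. The field $\nabla z(t)$ is Lipschitz, so the commutator lemma \cite[Lemma II.1]{DL} gives $\nabla\cdot(\pi_h\nabla z(t))\to0$ in $L^1_{\rm loc}(\Omega)$. Since
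\[
\nabla\cdot(|\pi_h|\nabla z(t))=\operatorname{sgn}(\pi_h)\,\nabla\cdot(\pi_h\nabla z(t)),
\]
the field $|\pi|\nabla z(t)\in L^2(\Omega)^d$ is divergence free. Testing with $z(t)\in H_0^1$ gives $\int_\Omega|\pi|\,|\nabla z(t)|^2dx=0$. Thus $\pi=0$ a.e.\ on $\Omega_+$, and
\[
\lim_{T\to\infty}\|y(T)\|^2=\lim_{T\to\infty}\big(\Phi(T,0)^*y(T),y(0)\big)=(\pi,e(0))_X=0 .
\]
This completes the proof. \qed

\end{document}
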